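\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,float,multicol}
\floatstyle{ruled}
\newfloat{model}{thp}{lop}
\floatname{model}{Model}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\pE}{\widetilde{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\title{The Limits of Strengthening SDP Relaxations of AC Power Flows:\\
Cuts, Bound Tightening, and Branching Cannot Beat Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimality gaps in AC Optimal Power Flow are closed by convexifying the voltage products, tightening the bounds, and branching. This paper determines how efficient that approach can be. Fix any planar network of sufficiently large treewidth $\omega$, with any nondegenerate voltage and angle bounds. To certify accuracy $\epsilon$ for every linear objective, the size of the semidefinite relaxation times the number of boxes discarded must be $(1/\epsilon)^{\Omega(\omega)}$. The bound is unconditional, allows arbitrary lifted formulations, and lets branching and bound tightening depend on the objective. A linear program obtained by discretizing the voltages matches it up to the constant in the exponent. On a fixed radial network, in contrast, size polylogarithmic in $1/\epsilon$ suffices.
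\end{abstract}

\section*{Nomenclature}
\begin{multicols}{2}
\begin{description}
\item[$N,E$] - Buses and lines
\item[$\omega$] - Treewidth of $(N,E)$
\item[$V_i,\ v_i$] - Voltage and its magnitude
\item[$\theta_{ij}$] - Angle of $V_iV_j^*$
\item[$W$] - Vector of voltage products
\item[$Q$] - Box of bounds on $(v,\theta)$
\item[$\cV(Q)$] - Voltages within the bounds $Q$
\item[$\cR(Q)$] - Relaxation used on $Q$
\item[$d$] - Size of a relaxation
\item[$m$] - Number of boxes in a certificate
\item[$\bm i,\ (\cdot)^*$] - Imaginary unit, conjugate
\item[$\|\cdot\|_F$] - Frobenius norm
\end{description}
\end{multicols}

\section{Introduction}

The Second-Order Cone \cite{jabr}, Semidefinite Programming (SDP) \cite{bai,lavaei}, and Quadratic Convex (QC) \cite{qc} relaxations of AC Optimal Power Flow (AC-OPF) all replace the constraint $W_{ij}=V_iV_j^*$ by a convex set. Coffrin, Hijazi, and Van Hentenryck \cite{chv} showed how much this set gains from the bounds on voltage magnitudes and angle differences. They intersected the SDP and QC models, added two lifted nonlinear cuts (LNC) per line, and tightened the bounds, which closed 8 of 16 open test cases. They also suggested using the resulting model in branch-and-bound. Later global methods combine the same ingredients \cite{cao,kocuk,gopinath}.

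On one line this approach is complete: the LNC, the bounds, and the SDP constraint describe the convex hull of the voltage products \cite{cao}. On a whole network, the general guarantee comes from discretization. Bienstock and Mu\~noz \cite{bm} reach accuracy $\epsilon$ with a linear program of size $(1/\epsilon)^{O(\omega)}$, where $\omega$ is the treewidth. Their construction uses no semidefinite constraints and little of the structure of AC power flow. One might therefore hope that better cuts, liftings, and bounds would do far better, as they do on one line.

This paper proves that they cannot. Its contributions are the following.
\begin{enumerate}
\item On every planar network of large treewidth, with any nondegenerate bounds, every SDP relaxation within distance $\epsilon$ of the convex hull has size $(1/\epsilon)^{\Omega(\omega)}$. Discretization is thus optimal up to the constant in the exponent.
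\item The same bound holds for the size times the number of boxes when the relaxation is combined with bound tightening and spatial branching, even if these are tailored to the objective.
\item Over all networks, planar or not, the exponent of $1/\epsilon$ stays bounded exactly when the treewidth does.
\item On radial networks, a partition refined geometrically toward the voltage limits gives a relaxation of size polylogarithmic in $1/\epsilon$.
\end{enumerate}
In each statement the network is fixed and $\epsilon$ tends to zero. No complexity assumption is used.

Section \ref{sec:opf} sets up the optimization problem. Section \ref{sec:relax} defines the cost of closing the gap, states the main theorem, and proves the upper bounds. Section \ref{sec:lower} proves the lower bound and relates it to earlier work. Section \ref{sec:conc} discusses its scope.

\section{AC Optimal Power Flow}\label{sec:opf}

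A network is a connected simple graph $(N,E)$ with at least two buses and an arbitrary orientation of each line. For $V\in\mathbb C^N$, the vector $W(V)\in\R^{|N|+2|E|}$ lists $W_{ii}=|V_i|^2$ for the buses and $W_{ij}=V_iV_j^*$ for the lines. Power flows are linear in $W$, so the equation $W=W(V)$ carries all of the non-convexity of AC-OPF. Model \ref{mod:v} isolates this equation together with the bounds. It is the network version of the two-bus voltage feasibility set of \cite{chv}.

\begin{model}[h]
\caption{Optimization over the Voltage Feasibility Set}\label{mod:v}
\begin{align*}
\textbf{minimize: }\quad & f(W(V))\\
\textbf{subject to: }\quad & v^l_i\le v_i=|V_i|\le v^u_i && \forall i\in N\\
& \theta^l_{ij}\le\theta_{ij}=\angle(V_iV_j^*)\le\theta^u_{ij} && \forall (i,j)\in E
\end{align*}
\end{model}

\paragraph*{Bounds}
Throughout, the bounds are {\em nondegenerate}: $0<v^l_i<v^u_i$, $-\pi/2\le\theta^l_{ij}<\theta^u_{ij}\le\pi/2$, and some $V$ satisfies all angle bounds strictly. The last condition holds, for instance, when $\theta^l_{ij}<0<\theta^u_{ij}$ on every line. The bounds define the {\em root box} $Q_0$ in the $D=|N|+|E|$ coordinates $(v_i,\theta_{ij})$. A {\em box} is a product of intervals inside $Q_0$. The intervals may be open or closed at either end, and may be single points. The set of voltage vectors with coordinates in $Q$ is $\cV(Q)$.

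\paragraph*{Objectives}
An objective is a real affine function $f$ of $W$. We write $\|f\|$ for the Euclidean norm of its gradient and $f^{\min}$ for the optimal value of Model \ref{mod:v}. With the shunts and transformers found in standard test cases, each objective comes from an AC-OPF instance.

\begin{lemma}\label{lem:opf}
Up to an additive constant, Model \ref{mod:v} is an AC-OPF instance on the same graph, with passive network elements and linear generation costs of either sign.
\end{lemma}
\begin{proof}
Let $\alpha_i$ be the coefficient of $W_{ii}$ in $f$. Give bus $i$ an unlimited generator with marginal cost $c_i$, where the $c_i$ are distinct, nonzero, and satisfy $c_i\alpha_i\ge0$. Add a shunt conductance $\alpha_i/c_i\ge0$. Make each line lossless, without a thermal limit, and give it a phase shifter, so that its active flow is $\beta_{ij}\Im(e^{-\bm i\psi_{ij}}W_{ij})$ with $\beta_{ij}\ge0$. The total cost is
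\[
\sum_{i\in N}\alpha_iW_{ii}+\sum_{(i,j)\in E}(c_i-c_j)\beta_{ij}\Im(e^{-\bm i\psi_{ij}}W_{ij}),
\]
and $\beta_{ij},\psi_{ij}$ can be chosen to match the remaining coefficients of $f$.
\end{proof}

Constants in $O(\cdot)$ may depend on the network and its bounds. They never depend on $\epsilon$, the objective, or the relaxation. A constant called {\em absolute} depends on nothing.

\section{Convex Relaxations and Their Cost}\label{sec:relax}

\paragraph*{Relaxation Schemes}
A set has a {\em lift of size $d$} if it is an affine image of the intersection of an affine subspace with the cone of real $d\times d$ positive semidefinite (PSD) matrices. This covers linear cuts, second-order cones, moment relaxations, and auxiliary variables. Sizes add when models are intersected.

A {\em scheme of size $d$} assigns to every closed box $Q$ a set $\cR(Q)\supseteq W(\cV(Q))$ with a lift of size at most $d$. The assignment may depend on the network and on $Q$ in any way, and need not be computable. As in the SDP, QC, and LNC models, it does not depend on the objective.

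\paragraph*{Bound Tightening and Branching}
Fix a scheme and $\epsilon>0$. A box $Q$ is {\em fathomed} for $f$ if
\begin{equation}\label{eq:fathom}
f\ge f^{\min}-\epsilon\|f\|\quad\text{on }\cR(Q'),\text{ for every closed box }Q'\subseteq Q.
\end{equation}
A {\em certificate} for $f$ is a partition of $Q_0$ into fathomed boxes.

To relate this to solvers, suppose that $\cR(Q)$ enforces the bounds $Q$ and shrinks when $Q$ shrinks. The SDP+LNC model has both properties, because its line constraints are exact convex hulls. A node pruned by bound or by infeasibility then satisfies \eqref{eq:fathom}. So does a slab removed by bound tightening, with or without an objective cutoff. A run that proves accuracy $\epsilon$ therefore produces a certificate, with one box for each pruned node and each tightened bound. The definition places no restriction on how the boxes are chosen.

\paragraph*{The Cost of Closing the Gap}
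Let $\cost(\epsilon)$ be the least product $dm$ such that some scheme of size $d$ has, for every objective, a certificate with at most $m$ boxes.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $\omega_0$ with the following property. For every planar network of treewidth $\omega\ge\omega_0$, all nondegenerate bounds, and all sufficiently small $\epsilon$,
\[
\epsilon^{-c\omega}\ \le\ \cost(\epsilon)\ \le\ O\big(\epsilon^{-2\omega-2}\big).
\]
The same holds for networks that exclude a fixed minor, with $c$ and $\omega_0$ depending on that minor. For arbitrary networks with $\omega\ge\omega_0$, it holds with $\omega^{1/10}$ in place of $c\omega$.
\end{theorem}

A single relaxation is a scheme that ignores $Q$. If it lies within distance $\epsilon$ of the convex hull, then $\{Q_0\}$ is a certificate for every objective. This gives the first statement below. The second follows from the two bounds for arbitrary networks.

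\begin{corollary}
On a planar network with $\omega\ge\omega_0$ and for small $\epsilon$, every relaxation within distance $\epsilon$ of $\operatorname{conv}W(\cV(Q_0))$ has size at least $\epsilon^{-c\omega}$. A family of networks has a common exponent $a$ with $\cost(\epsilon)=O(\epsilon^{-a})$ if and only if its treewidth is bounded.
\end{corollary}

The rest of this section gives two upper bounds. Both use a single relaxation, so $m=1$.

\paragraph*{The Discretized Relaxation}
The first is the construction of \cite{bm}, adapted to the present notion of accuracy.

\begin{proposition}\label{prop:lp}
On every network, $\cost(\epsilon)=O(\epsilon^{-2\omega-2})$, and a linear program attains this bound.
\end{proposition}
\begin{proof}
Allow each bus $q$ equally spaced magnitudes in $[v^l_i,v^u_i]$ and $q$ equally spaced phases in $[0,2\pi)$. Call a choice of voltages {\em admissible} if it violates each angle bound by at most $2\pi/q$. By rounding, every feasible $V$ is within $O(1/q)$ of an admissible one.

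The converse holds for large $q$. Indeed, the angle constraints form finitely many linear systems $\theta^l_{ij}\le\theta_i-\theta_j+2\pi n_{ij}\le\theta^u_{ij}$, indexed by $n\in\{-1,0,1\}^E$. An infeasible system remains infeasible under a small enough tolerance, and Hoffman's error bound \cite{hoffman} applies to the feasible ones.

Take a tree decomposition with at most $|N|$ bags of at most $\omega+1$ buses. Introduce a probability distribution on the admissible choices for each bag, and require adjacent bags to agree on their common buses. Such distributions extend to a distribution on admissible choices for the network \cite{wj}. Hence the convex hull of the admissible $W(V)$ has a linear lift of size at most $|N|q^{2\omega+2}$. Its Minkowski sum with a cube of radius $O(1/q)$ is a relaxation within $O(1/q)$ of the true hull. Take $q$ of order $1/\epsilon$.
\end{proof}

\paragraph*{Radial Networks}
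Some threshold $\omega_0$ is necessary in Theorem \ref{thm:main}, since trees behave very differently. Model \ref{mod:cell} uses the square envelope of the QC model on a cell $\prod_i[\alpha_i,\beta_i]$ of magnitudes. Here $\phi_{ij}$ and $\Delta_{ij}$ are the center and half-width of $[\theta^l_{ij},\theta^u_{ij}]$.

\begin{model}[h]
\caption{The Relaxation of One Cell, with Auxiliary Variables $v_i$ and $r_{ij}$}\label{mod:cell}
\begin{align*}
& W_{ii}\le(\alpha_i+\beta_i)v_i-\alpha_i\beta_i && \forall i\in N\\
& \begin{bmatrix}1&v_i&v_j\\ v_i&W_{ii}&r_{ij}\\ v_j&r_{ij}&W_{jj}\end{bmatrix}\succeq0 && \forall (i,j)\in E\\
& |W_{ij}|\le r_{ij},\qquad \Re(e^{-\bm i\phi_{ij}}W_{ij})\ge r_{ij}\cos\Delta_{ij} && \forall (i,j)\in E
\end{align*}
\end{model}

\begin{theorem}\label{thm:radial}
On a radial network, $\cost(\epsilon)=O(\log^{|N|}(1/\epsilon))$.
\end{theorem}
\begin{proof}
Cut $[v^l_i,v^u_i]$ at the distances $2^{-j}(v^u_i-v^l_i)$, $j=1,\dots,J$, from both ends. This gives $2J$ intervals. The two extreme ones have length $O(2^{-J})$. Every other interval is no longer than its distance to the nearer limit.

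Let $\cR$ be the convex hull of the union of the sets given by Model \ref{mod:cell} over all cells. These sets are compact, so the disjunctive construction \cite{hn} gives a lift of size $O(J^{|N|})$. Taking $r_{ij}=v_iv_j$ shows that $\cR$ is a relaxation.

Consider a solution of Model \ref{mod:cell} and put $\sigma_i=(W_{ii}-v_i^2)^{1/2}$. Then $\sigma_i^2\le(\beta_i-v_i)(v_i-\alpha_i)$, so $v_i\in[\alpha_i,\beta_i]$ and $\sigma_i\le(\beta_i-\alpha_i)/2$. The PSD constraint gives $r_{ij}=v_iv_j+\varrho_{ij}\sigma_i\sigma_j$ with $|\varrho_{ij}|\le1$. Choose a uniform random sign at one bus and propagate it through the tree, keeping it across line $(i,j)$ with probability $(1+\varrho_{ij})/2$. With these signs $\xi_i$, the variables $\hat v_i=v_i+\sigma_i\xi_i$ satisfy
\[
\mathbb E\,\hat v_i^2=W_{ii},\qquad \mathbb E\,\hat v_i\hat v_j=r_{ij}.
\]
The last constraints of the model say that $W_{ij}=r_{ij}\,\mathbb E\,e^{\bm i\hat\theta_{ij}}$ for some random angle $\hat\theta_{ij}\in[\theta^l_{ij},\theta^u_{ij}]$. Draw these angles independently of the signs. On a tree they are differences of bus phases.

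A magnitude $\hat v_i$ can leave $[v^l_i,v^u_i]$ only if its interval is extreme, and then only by $O(2^{-J})$. After clipping, we have a random feasible $V$ with $\mathbb E\,W(V)=W+O(2^{-J})$. Take $J=\log_2(1/\epsilon)+O(1)$.
\end{proof}

\section{Limits of Strengthening Convex Relaxations}\label{sec:lower}

The lower bound has four ingredients:
\begin{enumerate}
\item a family of nonnegative polynomials built from a parity contradiction on a grid;
\item an embedding of these polynomials as objectives of Model \ref{mod:v};
\item a conversion of certificates into PSD factorizations of small norm;
\item an averaging step that turns such a factorization into an approximate sum of squares of low degree.
\end{enumerate}
The parity contradiction excludes this sum of squares.

\subsection{The Hard Polynomials}

\subsubsection{An Illustrative Example}
Suppose that a point $(a,b)$ lies on one of the two parallel lines $b=sa+o\pm\delta$. The sign is the value of the linear function $(b-sa-o)/\delta$, so an objective that knows $s$ and $o$ can use it as a binary variable. A relaxation is built without knowing $s$ and $o$. It can record which cell of a mesh contains $(a,b)$, but cells much wider than $\delta$ reveal almost nothing about the sign. Reading one sign should therefore cost a power of $1/\delta$, and reading $K$ signs jointly should cost $(1/\delta)^{\Omega(K)}$. The proof makes this precise for arbitrary lifts.

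\subsubsection{Parity on a Grid}
Let $k=4K+1$ with $K\ge1$. Let $\Gamma$ be the $k\times k$ grid, with edges numbered $1,\dots,t$. For a vertex set $U$, let $\partial U$ be the set of edges leaving $U$. Write $z^I=\prod_{e\in I}z_e$. Fix signs $\sigma_u$ on the vertices with product $-1$, and define
\[
\Phi(z)=\sum_u\big(z^{\partial u}-\sigma_u\big)^2,\qquad z\in\R^t .
\]
Since $\prod_u\sigma_uz^{\partial u}=-\prod_ez_e^2\le0$, some vertex has $\sigma_uz^{\partial u}\le0$. Hence $\Phi\ge1$ on $\R^t$. The next lemma is Grigoriev's construction \cite{grigoriev} on the grid.

\begin{lemma}\label{lem:pe}
There is a linear functional $\pE$ on functions of $y\in\{\pm1\}^t$ such that $\pE1=1$, $\pE\Phi=0$, and the matrix $(\pE\,y^Iy^J)_{|I|,|J|\le K}$ is PSD.
\end{lemma}
\begin{proof}
If $|\partial U|<k$, then some row and some column contain no edge of $\partial U$. Each such row meets each such column, so all of them lie on the same side of the cut. Call $U$ {\em small} if $|\partial U|<k$ and these rows and columns lie outside $U$. A cut with fewer than $k$ edges has exactly one small side.

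Set $\pE y^I=\prod_{u\in U}\sigma_u$ if $I=\partial U$ with $U$ small, and $\pE y^I=0$ otherwise. The empty set and the singletons are small. Thus $\pE1=1$ and $\pE\Phi=\sum_u(2-2\sigma_u\pE y^{\partial u})=0$.

Call edge sets $I,J$ of size at most $K$ equivalent if $I\triangle J$ has the form $\partial U$. This is an equivalence relation, and the matrix vanishes between different classes. Fix $I_0$ in a class. For $I,J$ in that class, write $I\triangle I_0=\partial U$ and $J\triangle I_0=\partial U'$ with $U,U'$ small. As $|\partial U|+|\partial U'|\le4K<k$, some row avoids both cuts. It lies outside $U\cup U'$, so $U\triangle U'$ is small. Therefore $\pE y^Iy^J=(\pE y^Iy^{I_0})(\pE y^Jy^{I_0})$, and each diagonal block is PSD of rank one.
\end{proof}

Give each edge two real variables $x_e=(a_e,b_e)$. A monomial in $x\in\R^{2t}$ is {\em local} if it has degree at most $8$ and involves only the edges at one vertex. For $0<\delta\le1$ and $p=(s_e,o_e)_e\in[0,1]^{2t}$, define
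\begin{equation}\label{eq:g}
g_p(x)=\delta^8\big(\Phi(z)-1\big),\qquad z_e=(b_e-s_ea_e-o_e)/\delta .
\end{equation}
Then $g_p\ge0$ on $\R^{2t}$. Vertices have degree at most $4$, so $g_p$ is a combination of local monomials with coefficients bounded independently of $p$ and $\delta$.

\subsection{Embedding in a Network}

The next result says that voltage bounds alone can force a network to evaluate all local monomials. The grid needed is only a constant factor wider than $\Gamma$, which is what makes the final exponent linear in the treewidth.

\begin{proposition}\label{prop:embed}
There is an absolute integer $C_0$ with the following property. Suppose that the network has a $C_0k\times C_0k$ grid minor. Then there are a constant $C$ and affine functions $\Pi_1$, $\Pi_2$, $\ell_\alpha$ of $W$, one $\ell_\alpha$ for each local monomial $x^\alpha$, such that:
\begin{enumerate}
\item[(a)] For every $x\in[-1,3]^{2t}$ there is $V(x)\in\cV(Q_0)$ at which $\Pi_1=\Pi_2=0$ and $\ell_\alpha=x^\alpha$ for all $\alpha$.
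\item[(b)] For every $V\in\cV(Q_0)$ there is $x\in\R^{2t}$ such that, at $W(V)$ and for all $0<\eta\le1$,
\[
\sum_\alpha|\ell_\alpha-x^\alpha|\le C\eta+\eta^{-1}\Pi_2+\eta^{-3}\Pi_1 .
\]
\end{enumerate}
\end{proposition}
\noindent Appendix \ref{sec:app} gives the construction.

\subsection{From Certificates to Factorizations}

The first lemma combines the factorization theorem \cite{gpt} with a rescaling in the spirit of \cite{bdp}.

\begin{lemma}\label{lem:fact}
Let $\cR$ have a lift of size $d$, and let $P\subseteq\cR$ be finite and nonempty. There are PSD matrices $A_w$, $w\in P$, with $\tr A_w\le d+1$ and the following property. For every affine $h$ that is nonnegative on $\cR$, there is $B\succeq0$ with $h(w)=\tr(A_wB)$ on $P$ and $\tr B\le\max_Ph$.
\end{lemma}
\begin{proof}
Restrict the lift to the smallest face of the PSD cone that contains its feasible set. It then has a positive definite point. By SDP duality, $h$ pulled back to the affine subspace equals $X\mapsto\tr(XB')+\beta$ with $B'\succeq0$ and $\beta\ge0$. Fix a preimage $X_w$ of each $w$, and put $A_w=X_w\oplus1$ and $B=B'\oplus\beta$.

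Compress all matrices to the sum of the ranges of the $A_w$. Let $M\succ0$ maximize the determinant over the convex hull of the $A_w$. First-order optimality gives $\tr(M^{-1}A_w)\le d+1$, and $\tr(MB)\le\max_Ph$ because $M$ is a convex combination. Replace $A_w$ by $M^{-1/2}A_wM^{-1/2}$ and $B$ by $M^{1/2}BM^{1/2}$.
\end{proof}

The boxes of a certificate depend on the objective, while the averaging step needs point matrices that do not. We obtain them from the canonical boxes of a range tree \cite{bentley}. The resulting matrices have very large order, but only their Frobenius norms will matter.

\begin{lemma}\label{lem:branch}
Fix a scheme of size $d$ and a finite nonempty set $\cX\subseteq\cV(Q_0)$, and let $L=\lceil\log_2|\cX|\rceil+1$. There are PSD matrices $A_V$, $V\in\cX$, with $\|A_V\|_F\le(d+1)L^{D/2}$ and the following property. Let $h$ be affine. Suppose that $Q_0$ is partitioned into at most $m$ boxes, and that $h\ge0$ on $\cR(Q')$ whenever $Q'$ is a closed box inside one part. Then some $B\succeq0$ satisfies
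\[
h(W(V))=\tr(A_VB)\quad\forall V\in\cX,\qquad
\|B\|_F\le\sqrt m\,(2L)^{D/2}\max_{V\in\cX}h(W(V)).
\]
\end{lemma}
\begin{proof}
For each of the $D$ coordinates, sort its values on $\cX$ and place them at the leaves of a balanced binary tree with at most $L$ levels. Associate with each node the smallest closed interval containing the values below it. A {\em canonical box} is a product of such intervals. Each $V\in\cX$ lies in at most $L^D$ canonical boxes.

Apply Lemma \ref{lem:fact} to $\cR(Q)$ and $W(\cX\cap\cV(Q))$, for each canonical box $Q$ that contains a point of $\cX$. Let $A_V$ be block diagonal with one block for each such $Q$. The block is the matrix from that lemma if $V\in\cV(Q)$, and zero otherwise. The Frobenius norm of a PSD matrix is at most its trace, which gives the bound on $A_V$.

The values in any interval are partitioned by at most $2L$ nodes, whose intervals lie inside the given one. Hence $\cX$ is partitioned by at most $m(2L)^D$ canonical boxes, each inside one part of the given partition. On their blocks, let $B$ be the matrix that Lemma \ref{lem:fact} provides for $h$. Let $B$ be zero elsewhere. Each $V\in\cX$ lies in exactly one selected box, and both claims follow.
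\end{proof}

\subsection{Averaging along Lines}

For a bounded Borel function $F$ on $\R^2$ with bounded support, define
\[
T_\pm F(s,o)=\int_0^1F(a,sa+o\pm\delta)\,da,\qquad (s,o)\in[0,1]^2 .
\]

\begin{lemma}\label{lem:lines}
As operators from $L^2(\R^2)$ to $L^2([0,1]^2)$, we have $\|T_\pm\|\le1$ and $\|T_+-T_-\|\le\sqrt{8\pi\delta}$.
\end{lemma}
\begin{proof}
Let $o$ range over $\R$, which only increases the norms. The first bound is Jensen's inequality. For the second, let $\hat F(a,\xi)$ be the unitary Fourier transform in the second variable. The transform of $(T_+-T_-)F$ in $o$ is
\[
2\bm i\sin(\delta\xi)\int_0^1\hat F(a,\xi)e^{\bm isa\xi}\,da .
\]
By Plancherel's theorem in $s$, the integral of its squared modulus over $s\in\R$ equals
\[
4\sin^2(\delta\xi)\,\frac{2\pi}{|\xi|}\int_0^1|\hat F(a,\xi)|^2\,da .
\]
Use $\sin^2(\delta\xi)\le\delta|\xi|$ and integrate over $\xi$.
\end{proof}

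Applied entrywise, these bounds also hold for matrix-valued functions with the Frobenius norm. Put $\rho=\delta^{1/4}$ and $P_y=\left[\begin{smallmatrix}\mathrm{Id}\\ \rho y\,\mathrm{Id}\end{smallmatrix}\right]$ for $y=\pm1$, with identity blocks of the order required by the context.

\begin{lemma}\label{lem:step}
For PSD matrices $M_+,M_-$ there is a PSD matrix $X$ of twice the order, depending continuously on them, such that $M_y=P_y^TXP_y$ for $y=\pm1$ and
\[
\|X\|_F\le\tfrac12\|M_++M_-\|_F+\tfrac1{4\rho^2}\|M_+-M_-\|_F .
\]
\end{lemma}
\begin{proof}
Let $S=M_+^{1/2}+M_-^{1/2}$ and $R=M_+^{1/2}-M_-^{1/2}$. Put $U=\frac12[\,S\ \ R/\rho\,]$ and $X=U^TU$. Then $UP_y=M_y^{1/2}$, which gives the identity. Also
\[
\|X\|_F=\|UU^T\|_F\le\tfrac14\|S^2\|_F+\tfrac1{4\rho^2}\|R^2\|_F .
\]
Since $0\preceq S^2\preceq S^2+R^2=2(M_++M_-)$, the first term is as claimed.

For the second we use the argument of Powers and St{\o}rmer \cite{ps}. Let $u$ be a unit eigenvector of $R$ with eigenvalue $\lambda$. From $S\succeq\pm R$ we get $u^TSu\ge|\lambda|$. From $M_+-M_-=(SR+RS)/2$ we then get $|u^T(M_+-M_-)u|\ge\lambda^2$. Squaring and summing over an orthonormal eigenbasis gives $\|R^2\|_F\le\|M_+-M_-\|_F$.
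\end{proof}

\begin{proposition}\label{prop:smooth}
Let $A$ be a bounded Borel function on $\R^{2t}$ with PSD values and bounded support. There are $p\in[0,1]^{2t}$ and a PSD block matrix $X=(X_{IJ})_{I,J\subseteq\{1,\dots,t\}}$ with $\|X\|_F\le3^t\|A\|_{L^2}$ such that, for all $y\in\{\pm1\}^t$,
\begin{equation}\label{eq:smooth}
\int_{[0,1]^t}A\big((a_e,\,s_ea_e+o_e+\delta y_e)_e\big)\,da=\sum_{I,J}\rho^{|I|+|J|}y^Iy^JX_{IJ}.
\end{equation}
\end{proposition}
\begin{proof}
We construct PSD-valued functions $X^{(e)}(p_1,\dots,p_e,x_{e+1},\dots,x_t)$, starting from $X^{(0)}=A$. Apply $T_\pm$ to $X^{(e-1)}$ in the variable $x_e$, and let $X^{(e)}$ be the matrix that Lemma \ref{lem:step} gives for the two results. It is again bounded and Borel with bounded support, and
\[
T_{y_e}X^{(e-1)}=P_{y_e}^TX^{(e)}P_{y_e}.
\]
Since $\rho^2=\sqrt\delta$, Lemmas \ref{lem:lines} and \ref{lem:step} give
\[
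\|X^{(e)}\|_{L^2}\le\big(1+\sqrt{8\pi}/4\big)\|X^{(e-1)}\|_{L^2}\le3\|X^{(e-1)}\|_{L^2}.
\]
The cube $[0,1]^{2t}$ has volume one, so some $p$ satisfies $\|X^{(t)}(p)\|_F\le3^t\|A\|_{L^2}$. Let $X=X^{(t)}(p)$. Averaging commutes with multiplication by the constant matrices $P_{y_e}$. The left side of \eqref{eq:smooth} therefore equals $P_{y_1}^T\cdots P_{y_t}^TXP_{y_t}\cdots P_{y_1}$, which expands to the right side.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:grid}
Let $k=4K+1\ge5$. If the network has a $C_0k\times C_0k$ grid minor, then $\cost(\epsilon)\ge\epsilon^{-(k-128)/576}$ for all sufficiently small $\epsilon$.
\end{theorem}
\begin{proof}
Take a scheme of size $d$ that has a certificate with at most $m$ boxes for every objective. Put $\delta=\epsilon^{1/36}$ and $\eta=\delta^9$, so that $\epsilon=\eta^4$.

{\em The objectives.} Write \eqref{eq:g} as $g_p=\sum_\alpha g_{p,\alpha}x^\alpha$, with $|g_{p,\alpha}|\le C_1$ for all $p$ and $\delta$. Using Proposition \ref{prop:embed}, define
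\[
f_p=\sum_\alpha g_{p,\alpha}\ell_\alpha+C_1\big(\eta^{-1}\Pi_2+\eta^{-3}\Pi_1\big).
\]
Part (b) and $g_p\ge0$ give $f_p^{\min}\ge-C_1C\eta$. Moreover $\epsilon\|f_p\|=O(\eta)$. So there is a constant $C_2$ such that, by \eqref{eq:fathom}, every $h_p=f_p+C_2\eta$ satisfies the hypothesis of Lemma \ref{lem:branch}. By part (a),
\begin{equation}\label{eq:h}
h_p(W(V(x)))=g_p(x)+C_2\eta=O(1)\qquad\forall x\in[-1,3]^{2t}.
\end{equation}

{\em The factorization.} Round $x\in[-1,3]^{2t}$ down to a point $\tilde x$ of the grid of mesh $\eta$ that starts at the lowest corner. Apply Lemma \ref{lem:branch} to the set $\cX$ of all $V(\tilde x)$, for which $L=O(\log(1/\delta))$. Let $A(x)=A_{V(\tilde x)}$ on the cube and $A(x)=0$ outside it. This function does not depend on $p$.

Choose $p$ and $X$ by Proposition \ref{prop:smooth}, and then choose $B$ for $h_p$ by Lemma \ref{lem:branch}. We have
\begin{equation}\label{eq:norms}
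\|X\|_F\|B\|_F=O\big(d\sqrt m\,\log^D(1/\delta)\big).
\end{equation}
The $g_p$ are uniformly Lipschitz on the cube, so \eqref{eq:h} gives $\tr(A(x)B)=g_p(x)+O(\eta)$ there. All points in the integral \eqref{eq:smooth} lie in the cube and have $z=y$ in \eqref{eq:g}. Taking the trace of \eqref{eq:smooth} against $B$ yields
\[
\delta^8\big(\Phi(y)-1\big)+O(\delta^9)=\sum_{I,J}\rho^{|I|+|J|}y^Iy^J\tr(X_{IJ}B)\qquad\forall y\in\{\pm1\}^t .
\]

{\em The parity obstruction.} Apply the functional $\pE$ of Lemma \ref{lem:pe}, which does not depend on $\delta$. The left side becomes $-\delta^8+O(\delta^9)$. The matrix with entries $\rho^{|I|+|J|}\tr(X_{IJ}B)$ is PSD. The terms with $|I|,|J|\le K$ thus sum to the inner product of two PSD matrices, which is nonnegative. Every other term is $O(\rho^{K+1}\|X\|_F\|B\|_F)$, and there are at most $4^t$ of them. Since $\rho^{K+1}=\delta^{(k+3)/16}$, equation \eqref{eq:norms} gives, for small $\delta$,
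\[
\delta^8=O\big(\delta^{(k+3)/16}\,d\sqrt m\,\log^D(1/\delta)\big).
\]
The factor $\delta^{3/16}$ absorbs the constant and the logarithm. Hence $dm\ge d\sqrt m\ge\delta^{8-k/16}=\epsilon^{-(k-128)/576}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Proposition \ref{prop:lp}. Let $g$ be the side of the largest square grid minor. For planar graphs, $g=\Omega(\omega)$ with an absolute constant \cite{rst}. For graphs that exclude a fixed minor, $g=\Omega(\omega)$ with a constant depending on that minor \cite{dh}. For all graphs, $\omega\le g^9(\log g)^{a}$ for an absolute $a$ once $\omega$ is large \cite{ct}. In each case, apply Theorem \ref{thm:grid} with the largest admissible $k\le g/C_0$.
\end{proof}

\subsection{Connections to Previous Work}

Bienstock and Mu\~noz \cite{bm} ask whether their dependence on $\epsilon$ can be improved. They rule out formulations polynomial in the instance size and $\log(1/\epsilon)$ unless P$=$NP. Faenza, Mu\~noz, and Pokutta \cite{fmp} prove a conditional superpolynomial bound in the treewidth for approximate quadratically constrained optimization. Like the NP-hardness of AC feasibility \cite{lehmann,bv}, these results need growing instances. On a fixed network with rational data, quantifier elimination solves Model \ref{mod:v} in time polynomial in the input length and $\log(1/\epsilon)$. The obstacle in Theorem \ref{thm:main} is therefore specific to convex relaxation.

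Unconditional bounds exponential in the treewidth are known for certain 0/1 polytopes \cite{fmp,aboulker}. A polytope has a finite exact description, so those bounds do not grow as $\epsilon\to0$. Scheiderer \cite{scheiderer} showed that some convex semialgebraic sets have no lift, without a rate of approximation. Theorem \ref{thm:main} gives the rate for each sufficiently meshed planar network, and it survives objective-dependent branching. For trees, Del Pia and Khajavirad \cite{dk} give a polynomial algorithm for box-constrained quadratic programs. Theorem \ref{thm:radial} instead provides one formulation for all objectives.

The proof builds on several earlier ideas. Reducing lift size to sum-of-squares degree is due to Lee, Raghavendra, and Steurer \cite{lrs}. The closest technical source is the recent lower bound for the matching polytope \cite{openai}; see also \cite{kl}. From \cite{openai} we take the use of a parity system and the idea of averaging one coordinate at a time while controlling the Frobenius norm of a Gram matrix. The averaging theorem there assumes that each local average is close to the global mean, which fails for lines in the plane. Proposition \ref{prop:smooth} needs only that the two averages are close to each other, and it uses matrix square roots in place of an orthogonal splitting. That the sign of a low-rank real function can be this hard to detect was shown by Hatami, Hosseini, and Lovett \cite{hhl}. Grid minors are used to transfer hardness in \cite{fmp,aboulker}. The multiplication test in Appendix \ref{sec:app} is a phasor version of Kempe's linkages \cite{kempe}.

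\section{Conclusion}\label{sec:conc}

Two linear cuts complete the convex hull of a single line, and on a fixed tree a formulation of polylogarithmic size reaches any accuracy. On a planar network of large treewidth, no combination of cuts, liftings, bound tightening, and branching in the sense of Section \ref{sec:relax} improves on discretization by more than a constant factor in the exponent.

The result has limits. The constants are poor, and we do not claim that current test cases reach $\omega_0$. The bound concerns the worst objective at small $\epsilon$, and Lemma \ref{lem:opf} realizes that objective with arbitrary phase shifts and costs of both signs. It is therefore consistent with the small gaps reported in \cite{chv}. It shows that a better general guarantee must restrict the costs or admittances, or must use them in designing the relaxation or the branching directions.

Two questions remain open. One is the smallest treewidth at which a power of $1/\epsilon$ becomes necessary. The other is whether the exponent is linear in $\omega$ without an excluded minor.

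\appendix

\section{Evaluating Monomials with Voltages}\label{sec:app}

This appendix proves Proposition \ref{prop:embed}. We first build a planar system of phasor constraints and then place it in the network.

\subsection*{Phasor Circuits}

A {\em circuit} is a graph with a complex variable $Z_a$ at each node and constraints of three kinds:
\begin{itemize}
\item[(E)] $Z_a=Z_b$, where $ab$ is an edge;
\item[(T)] $Z_c=\lambda Z_a+(1-\lambda)Z_b$, where $abc$ is a triangle and $\lambda\in\mathbb C$;
\item[(P)] $|Z_a|=1$, in which case $a$ is {\em pinned}.
\end{itemize}
An {\em output} is a product $Z_aZ_b^*$ along an edge. The all-ones vector satisfies every circuit.

We associate a unit complex number $\zeta_j$ with each of the $2t$ coordinates of $x$. A {\em local character} is a product $\zeta^\nu$ with $\nu\in\mathbb Z^{2t}$ and $\|\nu\|_1\le8$ that involves only the edges at one vertex of $\Gamma$.

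\begin{lemma}\label{lem:circuit}
There is an absolute integer $C_0$ such that, for every $M\ge1$, some circuit on a minor of the $C_0k\times C_0k$ grid has one output for each local character and satisfies the following.
\begin{enumerate}
\item[(i)] For all unit $\zeta_j$ near $1$, there is a solution with outputs $\zeta^\nu$. It tends to the all-ones vector as all $\zeta_j\to1$.
\item[(ii)] If all $|Z_a|\le M$ and every constraint holds within $\tau$, then for some unit $\zeta_j$ the outputs are $\zeta^\nu+O(\tau)$. The implied constant depends only on $k$ and $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Outputs are bounded by $M^2$, so (ii) needs proof only for small $\tau$.

{\em Registers.} View the rows of a grid as registers and its columns as time. Constraints (E) make the entire first column equal to one pinned variable $Z_0$. A common rotation changes neither the outputs nor the sizes of the residuals. We may therefore assume $Z_0=1$ in (i) and $Z_0=1+O(\tau)$ in (ii).

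By default, (E) carries each register to the next column. A {\em reset} omits this constraint and so creates a new variable. A {\em mix} replaces a register $Z$ by $\lambda Z+(1-\lambda)Z'$, where $Z'$ is an adjacent register. This is a constraint (T) once one diagonal is added to the grid. A mix with $\lambda=0$ copies a register. Three mixes exchange two adjacent registers:
\[
(Z,Z')\ \to\ \big(\tfrac{Z+Z'}2,Z'\big)\ \to\ \big(\tfrac{Z+Z'}2,Z\big)\ \to\ (Z',Z).
\]
Within a band of boundedly many registers, we can thus mix any two, or output $Z(Z')^*$ for any two, in boundedly many steps. In (ii), these linear operations incur errors $O(\tau)$.

{\em New units.} To create a {\em new unit} $Y$, reset a register, pin it, and compute $Z_0+\Lambda(Y-Z_0)$ in a spare register. In (ii) this value has modulus at most $M$, so $|Y-1|\le(M+1)/\Lambda+O(\tau)$. For a large constant $\Lambda$ and small $\tau$, all new units therefore lie in any prescribed neighborhood of $1$. The graph of the circuit does not depend on $\Lambda$.

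{\em A multiplicative test.} Let $\kappa\in\{\bm i,1-\bm i\}$. For unit numbers $Z_1,Z_2,Y$ near $1$, two mixes compute
\[
S=\kappa Z_1+(1-\kappa)Z_2,\qquad H_\kappa(Z_1,Z_2,Y)=\frac{S-\kappa^*Y}{1-\kappa^*}.
\]
If $Y$ is the unit number $Z_1^*S/S^*$, then $H_\kappa=Z_2^*S/S^*$ has modulus one. This value of $Y$ equals $Z_2\,\mu_\kappa(Z_1/Z_2)$, where
\[
\mu_\kappa(w)=\frac{\kappa w+1-\kappa}{(1-\kappa^*)w+\kappa^*}.
\]
At the all-ones point, the derivative of $|H_\kappa|^2$ with respect to $\angle Y$ is $2\Im\big(\kappa^*/(1-\kappa^*)\big)\ne0$. Hence, in a fixed neighborhood of that point,
\begin{equation}\label{eq:reflect}
\big|Y-Z_2\,\mu_\kappa(Z_1/Z_2)\big|=O\big(\big||H_\kappa|-1\big|\big).
\end{equation}

The {\em test} on $(Z_1,Z_2,Z_3)$ creates a new unit $Y$ and pins both $H_{\bm i}(Z_1,Z_2,Y)$ and $H_{1-\bm i}(Z_3,Z_2,Y)$. Direct substitution gives $\mu_{1-\bm i}(w)=\mu_{\bm i}(1/w)$ and $\mu_{\bm i}'(1)=-1$. If $Z_1Z_3=Z_2^2$, the test is therefore satisfied by $Y=Z_2\,\mu_{\bm i}(Z_1/Z_2)$. Conversely, in the setting of (ii), normalize the arguments to modulus one at a cost of $O(\tau)$. Then \eqref{eq:reflect} gives $\mu_{\bm i}(Z_1/Z_2)=\mu_{\bm i}(Z_2/Z_3)+O(\tau)$, and so
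\[
Z_1Z_3=Z_2^2+O(\tau).
\]

To invert $Z$, create a new unit $Z'$ and test $(Z,Z_0,Z')$. To multiply $Z$ and $Z'$, create new units $Y',Z''$ and test $(Z,Y',Z')$ and $(Z'',Y',Z_0)$. The result is $Z''$. Every argument of a test is a copy of $Z_0$ or of a new unit, so it lies in the neighborhood where \eqref{eq:reflect} holds.

{\em Layout.} Use $k$ bands of constant width, each holding a copy of $Z_0$, and run $k$ stages. In stage $j$, band $i$ handles vertex $(i,j)$ of $\Gamma$, skipping edges that do not exist.
\begin{enumerate}
\item It creates two new units for the edge to $(i,j+1)$ and two for the edge to $(i+1,j)$. These are the inputs $\zeta$.
\item It copies the second pair to band $i+1$. Bands with odd $i$ do so first, then those with even $i$.
\item It now holds the inputs of all edges at $(i,j)$, having kept those of the edge from $(i,j-1)$. It computes each local character at this vertex and outputs it against $Z_0$, reusing its spare registers.
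\end{enumerate}
The number of characters at a vertex is bounded by an absolute constant, and so is the length of a stage. Each band, or pair of bands, executes one instruction at a time. The circuit thus lies on a grid with sides at most an absolute multiple of $k$, with at most one diagonal in each square.

This graph is a minor of the plain grid with three times the side lengths. Indeed, represent each node by a $3\times3$ block. Where a diagonal is needed, four blocks meet. Reassign the corner cell of one block off the diagonal to one block on it. All blocks remain connected, the old adjacencies remain, and the diagonal adjacency appears.

The exact values above are continuous in $\zeta$ near the all-ones point, with $Y'$ the square root of $ZZ'$ near $1$. This proves (i). For (ii), let $\zeta$ be the inputs normalized to modulus one, and follow the $O(\tau)$ errors through the finitely many operations.
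\end{proof}

\subsection*{Proof of Proposition \ref{prop:embed}}

Apply Lemma \ref{lem:circuit} with $M=\max_iv^u_i/v^l_i$. The circuit graph is a minor of the network. So there are disjoint connected bus sets $N_a$, one for each node, and a line between $N_a$ and $N_b$ for each circuit edge $ab$. Choose a bus $i_a\in N_a$ for each $a$.

Choose $V^0\in\cV(Q_0)$ as follows. It satisfies every angle bound strictly. Its magnitude equals the upper limit at $i_a$ when $a$ is pinned, and lies strictly between the limits at all other buses. For $V\in\cV(Q_0)$, put $Z_i=V_i/V_i^0$ and $Z_a=Z_{i_a}$. Then $|Z_i|\le M$. The quantities $|Z_i|^2$, and $Z_iZ_j^*$ on lines, are linear in $W$. Define
\[
\Pi_1=\sum_{a\text{ pinned}}\big(1-|Z_a|^2\big)+\sum_a\ \sum_{(i,j)\in E,\ i,j\in N_a}|Z_i-Z_j|^2 .
\]
Every term is nonnegative on $\cV(Q_0)$, and $\Pi_1$ is bounded there. Hence the constraints (P) hold within $O(\sqrt{\Pi_1})$. Since $N_a$ is connected, $Z_i=Z_a+O(\sqrt{\Pi_1})$ for $i\in N_a$. For a circuit edge $ab$, the product $Z_aZ_b^*$ is therefore within $O(\sqrt{\Pi_1})$ of the product $Z_iZ_j^*$ on its line. Call the latter its {\em proxy}.

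Let $\tau^2$ be the sum of the squared moduli of the residuals of (E) and (T). It is a linear expression in the $|Z_a|^2$ and the products along circuit edges. Let $\Pi_2$ be the same expression in the proxies. Then
\[
\tau^2\le\Pi_2+O(\sqrt{\Pi_1}).
\]
Fix a small constant $\gamma>0$ and identify $x_j$ with $\Im(\zeta_j)/\gamma=(\zeta_j-\zeta_j^{-1})/(2\bm i\gamma)$. Each local monomial $x^\alpha$ is then a linear combination of local characters. Let $\ell_\alpha$ be the real part of the same combination of the proxies of the outputs.

For (a), take $\zeta_j=(1-\gamma^2x_j^2)^{1/2}+\bm i\gamma x_j$ and the solution from Lemma \ref{lem:circuit}(i). Set $V_i=V^0_iZ_a$ for $i\in N_a$, and $V_i=V_i^0$ at the remaining buses. The buses at their upper limits keep their magnitudes. All other bounds are strict at $V^0$, so they remain valid for all $x\in[-1,3]^{2t}$ if $\gamma$ is small enough. The proxies are exact at this point, which gives $\Pi_1=\Pi_2=0$ and $\ell_\alpha=x^\alpha$.

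For (b), Lemma \ref{lem:circuit}(ii) gives $\zeta$, and hence $x$, with $\sum_\alpha|\ell_\alpha-x^\alpha|\le C'(\tau+\sqrt{\Pi_1})$. For $0<\eta\le1$, two applications of the arithmetic-geometric mean inequality yield
\begin{align*}
C'\big(\tau+\sqrt{\Pi_1}\big)
&\le C'^2\eta+\eta^{-1}\tau^2+C'\sqrt{\Pi_1}\\
&\le C'^2\eta+\eta^{-1}\Pi_2+C''\eta^{-1}\sqrt{\Pi_1}\\
&\le (C'^2+C''^2)\,\eta+\eta^{-1}\Pi_2+\eta^{-3}\Pi_1 ,
\end{align*}
where $C'$ and $C''$ do not depend on $V$ or $\eta$. \qed

\end{document}
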